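\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\xx{\mathbf{x}}\def\ww{\mathbf{w}}\def\uu{\mathbf{u}}\def\vv{\mathbf{v}}\def\ee{\mathbf{e}}
\def\thetaa{{\boldsymbol\theta}}\def\I{\mathbb{I}}\def\R{\mathbb{R}}\def\Ex{\mathbb{E}}
\def\yt{\tilde{y}}\def\Reg{\mathcal{R}}\def\U{\mathcal{U}}

\title{MORD: Minimax Optimal Online Ordinal Regression\\ from Directional Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online ordinal regression with $K$ labels when the learner is told only whether its prediction lies below the true label. Manwani, Elamparithy and Taneja introduced this setting and bounded the regret of their internal model in a regularized hinge loss. For the absolute error of the labels actually predicted, their approach leads to an excess of order $KT^{2/3}$ over the hinge loss of a fixed model. We determine the optimal excess. Let the instances and weights have norms at most $R$ and $B$, and put $D=B^2R^2$ and $H=D\ln(eT/D)$. For $T\ge D\ge\max\{4,\ln K\}$, the minimax excess is
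\[
\Theta\left(KH+\sqrt{\frac{KTH}{\ln(e+T/(KH))}}\right).
\]
For every $D\ge4$ and $T\ge DK^2$, it is $\Theta(BR\sqrt{KT})$. The upper bound covers linear and kernel models with arbitrary thresholds and arbitrary label noise. The optimal algorithm takes time exponential in $D$. We also give an algorithm with linear time per round and excess $O(K\sqrt{DT}+KD\ln K)$, which is optimal for each fixed $K$.
\end{abstract}

\section{Introduction}

Ratings, grades and severity scores take values in a finite ordered set. Ordinal regression predicts such values by computing a real score and comparing it with a list of thresholds. Exact labels are often harder to obtain than comparisons: a person who cannot name the right grade may still be able to say that a proposed grade is too low. \citet{dford} call this {\bf directional feedback}. The learner predicts $\yt\in[K]$ and observes the single bit $\I[\yt<y]$.

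Their algorithm, DFORD, explores with probability $\gamma$ and runs stochastic gradient descent on a hinge loss with regularization parameter $\lambda$. Their main theorem (Theorem~2, with Theorem~3 for kernels) bounds its expected regret in that loss by
\begin{equation}\label{eq:source}
16K^2(R^2+1)\ln K\,\ln T/(\lambda\gamma).
\end{equation}
This bound does not yet control the quality of the predictions. The hinge loss in it has no margin, so the zero model minimizes it on every example. A margin can be inserted, but regularization and exploration then each add an error that is linear in $T$. Balancing these errors against (\ref{eq:source}) gives the rate $T^{2/3}$ (Section~\ref{sec:prelims}).

We strengthen the theorem to a guarantee on the absolute error of all predicted labels, exploration included, and we find the best possible guarantee of this kind. Our contributions are the following.
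\begin{itemize}
\item We give an algorithm, {\bf MORD}, whose regret is $O(BR\sqrt{KT})$ for $T\ge B^2R^2K^2$, with an explicit bound for shorter horizons (Theorem~\ref{thm:upper}). The exponent of $T$ falls from $2/3$ to $1/2$, and that of $K$ from at least $1$ to $1/2$.
\item We prove a matching lower bound, including the logarithmic factors that appear at short horizons (Theorem~\ref{thm:lower}). At short horizons it requires $B^2R^2\ge\ln K$.
\item We give {\bf MORD-Fast}, which has the running time of DFORD, keeps its thresholds ordered on every run, and has regret of order $KBR\sqrt T$ (Theorem~\ref{thm:fast}).
\item For the regularized objective itself, we note that the factor $\ln K$ in (\ref{eq:source}) can be removed for every margin (Proposition~\ref{prop:reg}).
\end{itemize}

\section{Related Work}

\subsection{Ordinal Regression}
PRank \citep{prank} learns a threshold model online from exact labels. The hinge loss summed over all thresholds is studied by \citet{chu}. \citet{dford} introduced directional feedback for these models, and we know of no later regret bound for their setting.

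\subsection{Surrogate Regret Under Partial Feedback}
Comparing the learner's true loss with the surrogate loss of a fixed model is customary in online classification. \citet{gaptron} showed that the gap between the two losses can pay for the variance of the updates, and both of our algorithms use this idea. \citet{gappletron} obtained $O(\sqrt T)$ surrogate regret for classification with feedback graphs, together with an $\Omega(\sqrt T)$ lower bound. \citet{shibukawa} obtained $O(\sqrt{KT})$ for structured losses with values in $[0,1]$ under bandit feedback. These $\sqrt T$ algorithms update in rounds whose feedback identifies the true label. One directional bit never identifies a label in $\{2,\dots,K-1\}$, so they do not apply here when $K\ge3$. Our loss also ranges up to $K-1$.

For $K=2$, directional feedback is apple tasting \citep{apple,raman}, and the $\sqrt T$ rate is known from the works just cited. \citet{apple} also obtained a logarithmic saving like the one in Theorem~\ref{thm:experts}, for finite classes without noise. Our Proposition~\ref{prop:separable} adapts the usual apple tasting lower bound to absolute error.

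\subsection{Learning From Comparisons}
In contextual search, the learner guesses a real value of a linear function and is told whether the guess is high or low. \citet{leme} handle corruptions through a multiplicative update centered at the mean. The first mode of Algorithm~\ref{alg:step} adds a bonus term to an update of that type. \citet{sakaue} proves optimal small-loss bounds from subgradient feedback. These bounds depend on the dimension and need a loss that is convex in the parameter, which the absolute error of a threshold model is not. \citet{lugosi} study the newsvendor problem with censored demand and compete with a constant action.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Ordinal Regression Model}
Instances lie in a real Hilbert space and labels in $[K]$, where $K\ge2$. A model $\uu=(\ww,\thetaa)$, with $\thetaa\in\R^{K-1}$, predicts $\phi_\thetaa(\ww\cdot\xx)$, where $\phi_\thetaa(s)=1+\#\{i:s>\theta_i\}$. Given a label $y$, put $z_i=1$ for $i<y$ and $z_i=-1$ for $y\le i\le K-1$. Since $y=1+\#\{i:z_i=1\}$,
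\begin{equation}\label{eq:count}
|\phi_\thetaa(s)-y|\le\#\{i:z_i(s-\theta_i)\le0\}.
\end{equation}
We assume $\|\xx\|\le R$ and compete with $\|\ww\|\le B$. Except in Proposition~\ref{prop:reg}, we rescale so that $R=1$. The comparators then form the set
\[
\U_D=\{(\ww,\thetaa):\|\ww\|^2\le D,\ \theta_1\le\dots\le\theta_{K-1}\},\qquad D=B^2R^2.
\]

\paragraph{Loss Functions}
The hinge loss with margin $\kappa\ge0$ and its regularized version are
\[
L^\kappa(\uu,\xx,y)=\sum_{i=1}^{K-1}[\kappa-z_i(\ww\cdot\xx-\theta_i)]_+,\qquad
L^\kappa_{reg}=L^\kappa+\frac\lambda2\|\uu\|^2.
\]
By (\ref{eq:count}), $L^1$ is at least the absolute error of the model. The bound (\ref{eq:source}) concerns $L^0_{reg}$.

\paragraph{Online Learning Setting}
In round $t$, an adversary who knows the earlier predictions fixes $(\xx^t,y^t)$ and shows $\xx^t$. The learner draws a prediction $\yt^t\in[K]$ and observes $d_t=\I[\yt^t<y^t]$. Thus predicting $i<K$ reveals $z_i^t$, and predicting $K$ reveals nothing. The (surrogate) regret against a fixed model and its minimax value are
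\[
\Reg_T(\uu)=\Ex\sum_{t=1}^T\Big(|\yt^t-y^t|-L^1(\uu,\xx^t,y^t)\Big),\qquad
V(K,D,T)=\inf_{\text{learner}}\ \sup_{\text{adversary},\ \uu\in\U_D}\Reg_T(\uu).
\]
The dimension is unrestricted in the definition of $V$. Throughout, $T\ge D\ge4$, and the learner knows $T$ and $D$. All constants in asymptotic notation are absolute, and we have not tried to optimize them.

\paragraph{Regret in the Regularized Loss}
The following elementary facts relate this criterion to (\ref{eq:source}).

\begin{proposition}\label{prop:reg}
Let $\lambda>0$, $\gamma\in(0,1]$ and $\|\xx^t\|\le R$.
\begin{enumerate}
\item For any learner and any $\epsilon>0$, its models can be rescaled online, without changing their predictions, so that their regret in $L^0_{reg}$ is at most $\epsilon$ on every sequence.
\item For every $\kappa\ge0$, stochastic gradient descent with uniform exploration at rate $\gamma$ satisfies, for all $\uu$,
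\[
\Ex\sum_{t=1}^T\Big(L^\kappa_{reg}(\uu^t,\xx^t,y^t)-L^\kappa_{reg}(\uu,\xx^t,y^t)\Big)\le\frac{2(K-1)^2(R^2+1)(1+\ln T)}{\lambda\gamma}.
\]
\end{enumerate}
\end{proposition}

The first part shows why a margin is needed. The second part, with $\kappa=R=1$, gives
\[
\Reg_T(\uu)\le\frac{\lambda T}2\|\uu\|^2+\gamma KT+\frac{4K^2(1+\ln T)}{\lambda\gamma}.
\]
By the AM--GM inequality, no tuning brings the right side below order $K(\|\uu\|^2\ln T)^{1/3}T^{2/3}$. Here $\|\uu\|^2$ includes the thresholds and can be of order $KD$.

\paragraph{The Optimal Rate}
Define
\[
H=D\ln\frac{eT}D,\qquad \chi=e+\frac T{KH},\qquad \Psi=KH\sqrt{\frac\chi{\ln\chi}}.
\]
Up to constants, $\Psi$ is the expression in the abstract. It has three regimes (Appendix~\ref{app:rate}):
\begin{equation}\label{eq:regimes}
\Psi\asymp\begin{cases}
KD\ln(eT/D),&T\le DK\ln K,\\[2pt]
\sqrt{\dfrac{KDT\ln K}{\ln(e+T/(DK\ln K))}},&DK\ln K\le T\le DK^2,\\[10pt]
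\sqrt{KDT},&T\ge DK^2.
\end{cases}
\end{equation}

\section{Directional Feedback and Expert Advice}

We first suppose that $N$ experts give advice $f_1^t,\dots,f_N^t\in[K]$ before each prediction. The learner keeps a weight $W_n$ for each expert, initially $1$.

\subsection{Local Exploration of Labels}
Exploring a distant label can cost $K-1$. Algorithm~\ref{alg:step} explores only next to the mean advice. The side on which the true label lies already gives a lower bound on the error of every expert.

The algorithm has two modes. When the experts disagree, it gives a small bonus to those near the mean, and this bonus pays for the exploration. When they nearly agree, it explores less often. If the consensus is then refuted, it can greatly increase the weights of the dissenters, because their total weight is small.

\begin{algorithm}[ht]
\caption{One Round of Aggregation With Directional Feedback}\label{alg:step}
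\begin{algorithmic}[1]
\STATE {\bf Input:} weights $W_n$, advice $f_n$, parameter $\gamma\in(0,1/40]$
\STATE Set $b=\ln(1+1/(2\gamma))$, $\varepsilon=\gamma/(120b)$ and $M\equiv1$
\STATE Set $\pi_n=W_n/\sum_mW_m$, $\mu=\sum_n\pi_nf_n$ and $\delta=\sum_n\pi_n|f_n-\mu|$
\IF{$\delta\ge\gamma$}
\STATE With probability $\gamma/12$, predict $\lfloor\mu\rfloor$, put $z=2d_t-1$, and set
\[M(f)=1+\frac1{12K}\Big(z(f-\mu)+\frac{\delta-|f-\mu|}{12}\Big)\]
\STATE Otherwise predict $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$ at random, with mean $\mu$
\ELSE
\STATE Let $\hat y$ be an integer nearest to $\mu$, and take one of the next three actions
\STATE With probability $\varepsilon$, predict $\hat y$, and declare $\hat y$ refuted if $d_t=1$
\STATE With probability $\varepsilon$, predict $\max\{\hat y-1,1\}$, and declare $\hat y$ refuted if $\hat y>1$ and $d_t=0$
\STATE With probability $1-2\varepsilon$, predict $\hat y$ and ignore the feedback
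\STATE If $\hat y$ is refuted, set $M(f)=\big(K+|f-\hat y|/(2\gamma)\big)/(K+1)$
\ENDIF
\STATE Replace each $W_n$ by $W_nM(f_n)$
\end{algorithmic}
\end{algorithm}

\subsection{Error Bound for the Aggregation}

\begin{lemma}\label{lem:step}
In Algorithm~\ref{alg:step}, $M>0$ and $\sum_n\pi_nM(f_n)\le1$ for every outcome. For every true label $y$ and every $f\in[K]$,
\[
\Ex|\yt-y|\le\frac32|f-y|+\varepsilon+\frac{180K}\gamma\,\Ex\ln M(f).
\]
\end{lemma}

\begin{theorem}\label{thm:experts}
Run Algorithm~\ref{alg:step} for $T$ rounds. Let $f_*^1,\dots,f_*^T$ be random labels such that $f_*^t$ is determined before Algorithm~\ref{alg:step} randomizes in round $t$. Suppose that, on every run, this sequence is the advice sequence of some expert. Then
\[
\Ex\sum_{t=1}^T|\yt^t-y^t|\le\frac32\,\Ex\sum_{t=1}^T|f_*^t-y^t|+\frac{\gamma T}{120\ln(1+1/(2\gamma))}+\frac{180K\ln N}\gamma.
\]
\end{theorem}

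\section{MORD: Minimax Optimal Ordinal Regression}

We now build experts from threshold models. Following the method of \citet{bps}, an expert guesses the updates of a mistake-bounded learner. It also guesses the map from scores to labels on a coarse grid, which avoids paying for $K-1$ separate thresholds. Put
\[
\mathcal G=\tfrac14\mathbb Z\cap[-\sqrt D-1,\sqrt D+1],\qquad \Delta=\lceil KD/T\rceil,\qquad \mathcal Y_0=\{1,1+\Delta,1+2\Delta,\dots\}\cap[K].
\]
Let $\langle s\rangle$ be the point of $\mathcal G$ nearest to $s$, with ties broken downward. An expert is a pair $(c,g)$, where $c\in\mathbb Z^T$ satisfies $\|c\|_1\le64D$ and $g:\mathcal G\to\mathcal Y_0$. A shared random shift of the scores will absorb the factor $3/2$ in Theorem~\ref{thm:experts}.

\begin{algorithm}[ht]
\caption{MORD}\label{alg:mord}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} weight $1$ for each expert, and $\gamma=\frac1{40}\sqrt{(\ln\chi)/\chi}$
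\FOR{$t=1$ to $T$}
\STATE Receive $\xx^t$ and draw $\xi^t$ uniformly from $[-3/4,3/4]$
\STATE Let expert $(c,g)$ advise $g\big(\big\langle\frac18\sum_{s\le t}c_s\,\xx^s\cdot\xx^t+\xi^t\big\rangle\big)$
\STATE Predict and update the weights by Algorithm~\ref{alg:step}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret Bound for MORD]\label{thm:upper}
For all $K\ge2$ and $T\ge D\ge4$, every adversary and every $\uu\in\U_D$, MORD satisfies $\Reg_T(\uu)=O(\Psi)$. In particular, $\Reg_T(\uu)=O(\sqrt{KDT})$ when $T\ge DK^2$. The same bounds hold if each summand in the comparator's loss $L^1$ is capped at $3/2$.
\end{theorem}

MORD uses $(eT/D)^{O(D)}$ experts. Its running time is therefore polynomial in $T$ for fixed $D$, but exponential in $D$.

\section{MORD-Fast: Linear Time per Round}

Our second algorithm keeps a single model. It lists the thresholds that could need an upward or a downward correction, and cuts each list into blocks of geometrically growing size. One directional bit can confirm a whole block.

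Let $m_0=0$ and $m_{j+1}=m_j+1+\lfloor m_j/4\rfloor$. The $j$th {\bf block} of a list consists of its entries in positions $m_{j-1}+1,\dots,m_j$. The last block may be shorter. Since $m_{j+1}+1\ge\frac54(m_j+1)$, a list of length less than $K$ has at most $N_K=\lceil\log_{5/4}K\rceil$ blocks.

\begin{algorithm}[ht]
\caption{MORD-Fast}\label{alg:fast}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} $\ww^1=\mathbf0$, $\thetaa^1=\mathbf0$, $p=\min\{1/(20N_K),\sqrt{D/T}\}$
\FOR{$t=1$ to $T$}
\STATE Receive $\xx^t$ and compute $s_i=\ww^t\cdot\xx^t-\theta_i^t$ for $i\in[K-1]$
\STATE Set $y_-=1+\#\{i:s_i>1/2\}$ and $y_+=1+\#\{i:s_i>-1/2\}$
\STATE Cut the increasing list $(y_-,\dots,K-1)$ into blocks of sign $+1$
\STATE Cut the decreasing list $(y_+-1,\dots,1)$ into blocks of sign $-1$
\STATE Select at most one block, each with probability $p$
\IF{a block $I$ of sign $z$ is selected}
\STATE Predict the last entry of $I$ and observe $d_t$
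\STATE If $2d_t-1=z$, add $\frac{z|I|}{8K}\xx^t$ to the weight vector and subtract $z/8$ from each threshold in $I$
\STATE Replace the thresholds by their Euclidean projection onto $\{\theta_1\le\dots\le\theta_{K-1}\}$
\ELSE
\STATE Predict $\phi_{\thetaa^t}(\ww^t\cdot\xx^t+\xi)$, with $\xi$ uniform on $[-1/2,1/2]$, and keep the model
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Regret Bound for MORD-Fast]\label{thm:fast}
For every adversary and every $\uu\in\U_D$, MORD-Fast satisfies
\[
\Reg_T(\uu)\le28K\sqrt{DT}+320KDN_K.
\]
\end{theorem}

The projection is an isotonic regression and takes $O(K)$ time \citep{best}. A round in $\R^d$ therefore takes $O(d+K)$ time.

\subsection{Kernel Models}
Both algorithms use the instances only through inner products. Theorems~\ref{thm:upper} and~\ref{thm:fast} thus hold for any kernel bounded by $R^2$ on the diagonal, with $B$ bounding the RKHS norm. MORD-Fast stores an instance only when it updates, so it stores at most $2N_K\sqrt{DT}$ instances in expectation, without truncation.

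\section{Lower Bounds}

\begin{proposition}\label{prop:separable}
For all $K\ge2$, $T\ge D\ge4$ and every learner, there are a fixed sequence of examples and a model $\uu\in\U_D$ with zero loss $L^1$ on it such that $\Reg_T(\uu)\ge\max\{KD,\sqrt{KDT}\}/512$.
\end{proposition}

This matches Theorem~\ref{thm:upper} for $T\ge DK^2$. At shorter horizons, label noise makes the regret larger. Our construction hides $k$ symbols in a model of squared norm $8k$, and each instance tests a guess for two of them. Correct guesses have label $1$, and incorrect guesses have noisy labels that are usually $K$. We show that the noise conceals the symbols well enough to make the learner pay separately for a constant fraction of the $\binom k2$ pairs.

\begin{theorem}[Minimax Regret]\label{thm:lower}
Let $K\ge2$ and $T\ge D\ge4$. If $D\ge\ln K$ or $T\ge DK^2$, then
\[
V(K,D,T)=\Theta(\Psi).
\]
\end{theorem}

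Both constructions fit in $\R^T$. In the noisy one, the number of times an instance is shown depends on the learner's earlier predictions.

\section{Conclusion}
We determined the minimax regret of online ordinal regression with directional feedback, measured on the labels that the learner predicts. At long horizons it is $\Theta(BR\sqrt{KT})$, and a linear-time algorithm comes within a factor $O(\sqrt K)$ of this value. Two questions remain open. The first is whether a polynomial-time algorithm can attain the optimal dependence on $K$. The second is the exact rate when both $D<\ln K$ and $T<DK^2$, where Theorem~\ref{thm:upper} and Proposition~\ref{prop:separable} differ by a factor $O(\ln K)$.

\appendix
\section{MISSING PROOFS}

\subsection{Proof of Proposition \ref{prop:reg}}
For $0<c\le1$, the models $c\uu$ and $\uu$ make the same predictions, and
\[
L^0_{reg}(c\uu,\xx,y)\le c\Big(\tfrac\lambda2\|\uu\|^2+K\sqrt{R^2+1}\,\|\uu\|\Big).
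\]
In round $t$, choose $c$ so that the right side is at most $\epsilon2^{-t}$. Every comparator has nonnegative loss, which proves the first part.

For the second part, predict the model's label with probability $1-\gamma$, and a uniform element of $[K-1]$ otherwise. Call this distribution $P^t$. If $\yt^t=K$, put $\vv^t=\mathbf0$. If $\yt^t=i<K$, put
\[
\vv^t=-\frac{z_i^t}{P^t(i)}\,\I[z_i^t(\ww^t\cdot\xx^t-\theta_i^t)\le\kappa]\,(\xx^t,-\ee_i).
\]
This is the estimator of \citet{dford} with a margin. Its conditional mean is a subgradient of $L^\kappa$ at $\uu^t$, and
\[
\Ex\|\vv^t\|^2\le G^2:=(K-1)^2(R^2+1)/\gamma.
\]
Start at $\uu^1=\mathbf0$ and set $\uu^{t+1}=\uu^t-(\lambda\uu^t+\vv^t)/(\lambda t)$. Then $\lambda\uu^{t+1}=-t^{-1}\sum_{s\le t}\vv^s$, so convexity gives $\Ex\|\lambda\uu^t+\vv^t\|^2\le4G^2$. As in \citet{hak}, expand $\|\uu^{t+1}-\uu\|^2$ and use strong convexity. This bounds the expected regret of round $t$ by
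\[
\frac{\lambda(t-1)}2\Ex\|\uu^t-\uu\|^2-\frac{\lambda t}2\Ex\|\uu^{t+1}-\uu\|^2+\frac{2G^2}{\lambda t}.
\]
Summing over $t$ proves the claim.\qed

\subsection{The Three Regimes of $\Psi$}\label{app:rate}
Put $\tau=T/D$, $h=\ln(e\tau)$ and $\rho=h/\ln\chi$. Then $\chi=e+\tau/(Kh)$ and
\begin{equation}\label{eq:psi}
\Psi^2=D^2\rho\,(eK^2h+K\tau).
\end{equation}
Since $e\le\chi\le e^2\tau$, we have $1/2\le\rho\le h$.

If $\tau\le K\ln K$, then $\tau\le Kh$, so $\chi\le e+1$ and $\Psi\asymp KH$. If $K\ln K\le\tau\le K^2$, then $\ln K\le h\le4\ln K$, and (\ref{eq:psi}) gives the second line of (\ref{eq:regimes}).

Finally, let $\tau\ge K^2$. From $h\le4\tau^{1/4}$ we get $Kh\le4\tau$ and $\chi\ge\tau^{1/4}/4$. Hence $h\le1+4\ln(4\chi)\le11\ln\chi$, and (\ref{eq:psi}) gives the third line. For later use, we record that
\begin{equation}\label{eq:rho}
\rho\le11\ \text{ if }\tau\ge K^2,\qquad \rho\le h\le4\ln K\ \text{ if }\tau\le K^2.
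\end{equation}

\subsection{Proof of Lemma \ref{lem:step}}
\paragraph{Case 1: $\delta\ge\gamma$.}
Put $\ell=|\mu-y|$ and $\ell_*=|f-y|$. Since $y$ is an integer, random rounding of $\mu$ has expected error exactly $\ell$. Predicting $\lfloor\mu\rfloor$ has error at most $\ell+1$. Thus $\Ex|\yt-y|\le\ell+\gamma/12$.

Consider the event, of probability $\gamma/12$, on which the weights are updated. There $z(y-\mu)=\ell$, so $z(f-\mu)\ge\ell-\ell_*$. Write $M(f)=1+X/(12K)$, where
\[
X=z(f-\mu)+\frac{\delta-|f-\mu|}{12}.
\]
The $\pi$-average of $X$ over the experts is zero. Also, $|X|\le13K/12$ and $|X|\le(13|f-\mu|+\delta)/12$. In particular, $M$ is positive and has $\pi$-average $1$. Using $\ln(1+v)\ge v-v^2$ for $|v|\le1/2$, and then $|f-\mu|\le\ell+\ell_*$, we get
\begin{align*}
12K\ln M(f)\ge X-\frac{X^2}{12K}
&\ge z(f-\mu)-\frac{313}{1728}|f-\mu|+\frac{131}{1728}\delta\\
&\ge\ell-\ell_*-\frac{\ell+\ell_*}5+\frac\gamma{15}.
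\end{align*}
Multiplying by $5/4$, and recalling the probability of an update, gives
\[
\frac{180K}\gamma\Ex\ln M(f)\ge\ell-\frac32\ell_*+\frac\gamma{12}\ge\Ex|\yt-y|-\frac32\ell_*.
\]

\paragraph{Case 2: $\delta<\gamma$.}
Every $f_n$ is an integer, so $|\hat y-\mu|\le|f_n-\mu|$. Hence $\sum_n\pi_n|f_n-\hat y|\le2\delta<2\gamma$, which gives $\sum_n\pi_nM(f_n)\le1$. Clearly $M>0$ and $\Ex|\yt-y|\le|\hat y-y|+\varepsilon$.

If $y=\hat y$, no refutation occurs, so $M\equiv1$ and the claim holds. If $y\ne\hat y$, a refutation occurs with probability exactly $\varepsilon$. On that event, concavity of the logarithm and $|f-\hat y|\le K$ give
\[
\ln M(f)=\ln\Big(1+\frac{|f-\hat y|}K\cdot\frac1{2\gamma}\Big)-\ln\Big(1+\frac1K\Big)\ge\frac{b|f-\hat y|-1}K.
\]
Since $b\ge\ln21>3$, it follows that $\frac{180K}\gamma\Ex\ln M(f)\ge\frac32|f-\hat y|-\frac12$. The claim now follows from
\[
\tfrac32|f-y|+\tfrac32|f-\hat y|-\tfrac12\ge\tfrac32|\hat y-y|-\tfrac12\ge|\hat y-y|.
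\]
\qed

\subsection{Proof of Theorem \ref{thm:experts}}
Let $M^t$ be the multiplier in round $t$. By Lemma~\ref{lem:step}, the total weight never exceeds $N$. Thus, on every run, $\sum_t\ln M^t(f_n^t)\le\ln N$ for all $n$, and therefore $\sum_t\ln M^t(f_*^t)\le\ln N$. Apply Lemma~\ref{lem:step} with $f=f_*^t$, conditionally on everything that precedes the randomization of Algorithm~\ref{alg:step} in round $t$. Summing and taking expectations completes the proof.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
\paragraph{Number of experts.}
Let $m=\lfloor64D\rfloor\ge2D$. Splitting $c$ into positive and negative parts shows that it has at most $\binom{2T+m}m\le(e(1+T/D))^m$ possible values. Also, $|\mathcal G|\le8\sqrt D+9\le7D$ and $|\mathcal Y_0|\le1+T/D$. Both $1$ and $\ln(1+T/D)$ are at most $\ln(eT/D)$, so $\ln N\le135H$.

\paragraph{An expert that follows the comparator.}
Fix $\uu=(\ww,\thetaa)\in\U_D$ and start with $\vv=\mathbf0$. When $\xx^t$ arrives, repeat the following step while $|(\ww-\vv)\cdot\xx^t|>1/8$:
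\[
\vv\leftarrow\vv+\tfrac18\operatorname{sign}((\ww-\vv)\cdot\xx^t)\,\xx^t.
\]
Each step reduces $\|\ww-\vv\|^2$ by at least $1/64$, so there are at most $64D$ steps over all rounds. Let $c_t$ be the sum of the signs used in round $t$. Then $\|c\|_1\le64D$. The vector $\vv^t=\frac18\sum_{s\le t}c_s\xx^s$ depends only on $\xx^1,\dots,\xx^t$ and satisfies $|(\ww-\vv^t)\cdot\xx^t|\le1/8$.

Let $g(s)$ be the largest element of $\mathcal Y_0$ that is at most $\phi_\thetaa(s)$. It differs from $\phi_\thetaa(s)$ by at most $\Delta-1\le KD/T$. Put $\hat s^t=\langle\vv^t\cdot\xx^t+\xi^t\rangle$ and $f_*^t=g(\hat s^t)$. This sequence meets the conditions of Theorem~\ref{thm:experts}.

\paragraph{Error of this expert.}
We have $|\vv^t\cdot\xx^t+\xi^t|\le\sqrt D+7/8$, so rounding to $\mathcal G$ moves this number by at most $1/8$. Hence $|\hat s^t-\ww\cdot\xx^t-\xi^t|\le1/4$.

Write $\zeta_i=z_i^t(\ww\cdot\xx^t-\theta_i)$. The event $z_i^t(\hat s^t-\theta_i)\le0$ implies $z_i^t\xi^t\le1/4-\zeta_i$. Given the past and $(\xx^t,y^t)$, the latter event has probability $\min\{1,\frac23[1-\zeta_i]_+\}$. By (\ref{eq:count}),
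\[
\frac32\,\Ex_{\xi^t}|f_*^t-y^t|\le\sum_{i=1}^{K-1}\min\Big\{\frac32,[1-\zeta_i]_+\Big\}+\frac{3KD}{2T}.
\]

\paragraph{Tuning.}
Theorem~\ref{thm:experts} now bounds the regret, even against the capped loss, by
\[
\frac32KD+\frac{\gamma T}{120b}+\frac{180\cdot135\,KH}\gamma.
\]
The first and third terms are $O(\Psi)$. Since $\ln\chi\le\sqrt\chi$, we have $1/(2\gamma)\ge\chi^{1/4}$, and so $b\ge\frac14\ln\chi$. Together with $T\le KH\chi$, this bounds the second term by $\Psi$.\qed

\subsection{Proof of Theorem \ref{thm:fast}}
Clipping the comparator's thresholds to $[-\sqrt D-1,\sqrt D+1]$ preserves their order and does not increase $L^1$ on any example. We may therefore assume that they lie in this interval. The potential
\[
\Phi^t=\|\ww^t-\ww\|^2+\|\thetaa^t-\thetaa\|^2/K
\]
then satisfies $\Phi^1\le D+(\sqrt D+1)^2\le4D$. Fix a round, and condition on the past and on $(\xx^t,y^t)=(\xx,y)$.

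\paragraph{Confirmable blocks.}
The entries of the increasing list with $z_i=1$ form an initial segment of length $[y-y_-]_+$. The entries of the decreasing list with $z_i=-1$ form an initial segment of length $[y_+-y]_+$. Let $A$ be the disjoint union of these two segments. Since $s_1\ge\dots\ge s_{K-1}$, we have $z_is_i\le1/2$ for $i\in A$ and $z_is_i\ge1/2$ for $i\notin A$. Since $y_-\le y_+$, both $|y_--y|$ and $|y_+-y|$ are at most $|A|$.

A selected block triggers an update exactly when it lies within the initial segment of its own list. Let $A_0\subseteq A$ be the disjoint union of all such blocks. A partly covered block that starts after position $m_j$ has at most $\lfloor m_j/4\rfloor$ covered entries. Thus $|A\setminus A_0|\le|A_0|/4$.

\paragraph{Prediction error.}
Put $\alpha_i=\min\{1,[1/2-z_is_i]_+\}$, which is zero outside $A$. By (\ref{eq:count}), the expected error when no block is selected is at most
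\[
\sum_i\alpha_i\le\sum_{i\in A_0}\alpha_i+|A_0|/4.
\]
Selecting a block that ends in position $m$ causes an error of at most $m+|A|$. In each list, the end positions sum to at most $K+K\sum_{j\ge0}(4/5)^j=6K$. Selected blocks therefore contribute at most $p(12K+2N_K|A|)\le12Kp+|A_0|/8$. Altogether,
\begin{equation}\label{eq:fasterr}
\Ex|\yt^t-y|\le\sum_{i\in A_0}\Big(\alpha_i+\frac38\Big)+12Kp.
\end{equation}

\paragraph{Progress.}
Put $s_i^*=\ww\cdot\xx-\theta_i$. The projection does not increase the potential, so an update on block $I$ reduces it by at least
\[
\frac1{4K}\sum_{i\in I}z_i(s_i^*-s_i)-\frac{|I|^2}{64K^2}-\frac{|I|}{64K}
\ge\frac1{4K}\sum_{i\in I}\Big(z_is_i^*-z_is_i-\frac18\Big).
\]
For $i\in A$, we have $-z_is_i\ge\alpha_i-1/2$. Also, $z_is_i^*\ge1-[1-z_is_i^*]_+$. Hence
\[
\frac{4K}p\,\Ex[\Phi^t-\Phi^{t+1}]\ge\sum_{i\in A_0}\Big(\alpha_i+\frac38\Big)-L^1(\uu,\xx,y).
\]
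Combining this with (\ref{eq:fasterr}) and summing over $t$ gives $\Reg_T(\uu)\le16KD/p+12KpT$. Substituting $p$ proves the theorem.\qed

\subsection{Proof of Proposition \ref{prop:separable}}
Use $\lfloor D/4\rfloor\ge D/8$ independent phases of length $T'=\lfloor T/\lfloor D/4\rfloor\rfloor\ge\max\{4,T/D\}$. Each phase uses new orthonormal instances. At most one of them is special and has label $1$, and the others have label $K$. Unused rounds show the example $(\mathbf0,K)$. Let $\ww$ be $-2$ times the sum of the special instances, and let every $\theta_i=-1$. This model lies in $\U_D$ and has zero loss.

Condition on the learner's random bits and on the earlier phases. If $T'<K$, show one instance, which is special with probability $1/2$. The expected error is $(K-1)/2\ge K/4$.

If $T'\ge K$, put $r=\lceil\sqrt{T'/K}\rceil$ and $n=\lfloor T'/r\rfloor\ge\max\{2,\sqrt{KT'}/4\}$. Show $n$ instances in turn, each $r$ times. The special one has a uniform index $v\in[n]$.

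Let $E\subseteq[n]$ index the instances on which the learner would ever predict below $K$ if all labels in this phase were $K$. Before reaching instance $v$, the learner pays at least $|E\cap[v-1]|$. If $v\notin E$, it predicts $K$ throughout instance $v$, because this prediction reveals nothing, and it pays $(K-1)r$. Its expected error is therefore at least
\[
\frac1n\left(\binom{|E|}2+(n-|E|)(K-1)r\right)\ge\min\Big\{\frac n{16},\frac{(K-1)r}2\Big\}\ge\frac{\sqrt{KT'}}{64}.
\]
The first inequality separates the cases $|E|>n/2$ and $|E|\le n/2$.

Each phase thus costs at least $\max\{K,\sqrt{KT'}\}/64$. Sum over the phases, and fix a realization of the sequence whose expected error is at least the average.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
We first analyze one phase of the noisy construction. The proof uses a truncated second moment, a standard tool for planted problems (see, e.g., \citealp{acv}). Here the truncation has to follow the learner's adaptive choices.

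\begin{proposition}\label{prop:planted}
Let $k\ge7$, $r\ge1$ and $a\ge(42000r)^k$ be integers, and put $S=\binom k2$ and $n=a^2$. Suppose that $r=1$ or $n\ge Kr$. There is a joint distribution of an adversary for $Snr$ rounds in $\R^{ka}$ and a vector $\ww$ with $\|\ww\|^2=8k$ under which every learner has expected regret at least $SKr/100$ against $(\ww,(-3,\dots,-3))$.
\end{proposition}

\begin{proof}
By conditioning on its random bits, we may assume that the learner is deterministic.

\paragraph{Step 1: The adversary.}
Put $\omega=Kr/n$ and $q=1/(800r)$, and define
\[
\nu(0)=1,\qquad\nu(J)=q\min\{1,(\omega/J)^2\}\quad(1\le J\le K-1).
\]
Let $\ee_{i,l}$, for $i\in[k]$ and $l\in[a]$, be orthonormal. Draw $\sigma$ uniformly from $[a]^k$, and set $\ww=-2\sqrt2\sum_i\ee_{i,\sigma_i}$.

A \emph{batch} is a pair $\beta=(I,v)$, where $I\subset[k]$ has two elements and $v\in[a]^I$. Its instance is $\xx_\beta=2^{-1/2}\sum_{i\in I}\ee_{i,v_i}$. The batch is \emph{planted} if $v=\sigma_I$, and then its label is $1$. Otherwise its label is $K-m_\beta$. The variables $m_\beta\in\{0,\dots,K-1\}$ are independent of each other and of $\sigma$, and satisfy $\Pr(m_\beta\ge J)=\nu(J)$.

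The $Sn$ batches are presented in a fixed order. The example of a batch is repeated until the learner predicts below $K$, or until it has been shown $r$ times. After the last batch, unused rounds show $(\mathbf0,K)$.

The score $\ww\cdot\xx_\beta+3$ is $-1$ on planted batches, and is $1$ or $3$ on the others. The comparator thus has zero loss on planted batches and on unused rounds, and loss at most $4m_\beta$ per round otherwise. We have
\[
\Ex m_\beta\le q\int_0^\infty\min\{1,\omega^2/x^2\}\,dx=2q\omega.
\]
Hence the comparator's expected total loss is at most
\begin{equation}\label{eq:comp}
8q\omega Snr=SKr/100.
\end{equation}

\paragraph{Step 2: The learner's error.}
Let $K-J_\beta$ be the last prediction in batch $\beta$, and call $j_\beta=J_\beta/\omega\le n$ its \emph{depth}. Let the \emph{outcome} $O_\beta$ be one minus the last feedback bit of the batch. Then $O_\beta=1$ on planted batches, and $O_\beta=\I[m_\beta\ge J_\beta]$ otherwise. Predicting $K$ reveals nothing, so $J_\beta$ is a function of the earlier outcomes.

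On an unplanted batch, $m_\beta=0$ with conditional probability at least $1/2$, so the expected error is at least $\omega j_\beta/2$.

On a planted batch with $j_\beta<1$, the error is at least $Kr/2=\omega n/2$. Indeed, if $J_\beta=0$, the error is $(K-1)r$. If $1\le J_\beta<\omega$, then $n<Kr$, so $r=1$ and $1\le J_\beta<K/n\le K/4$. The error is then $K-1-J_\beta\ge K/2$.

The learner's expected error is therefore at least $\frac\omega2\Ex X$, where
\[
X=\sum_{\beta\text{ unplanted}}j_\beta+n\,\#\{\beta\text{ planted}:j_\beta<1\}.
\]
We will prove that
\begin{equation}\label{eq:goal}
\Pr(X\ge Sn/8)\ge1/3.
\end{equation}
This gives expected error at least $SKr/48$. Subtracting (\ref{eq:comp}) then proves the proposition.

\paragraph{Step 3: Two truncations.}
Define a truncated strategy with depths $j'_\beta=J'_\beta/\omega$. It follows the learner until the first batch at which the cumulative depth would exceed $Sn/4$. In that batch and all later ones, it uses depth $0$. Thus $\sum_\beta j'_\beta\le Sn/4$ for every sequence of outcomes.

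Call $\beta$ \emph{$\sigma$-active} if it is planted and the depths $j'$ of the planted batches up to and including $\beta$ sum to at most $S/2$. For fixed $\sigma$, this property is determined by the outcomes before $\beta$. Consider three laws for the outcomes of the truncated strategy.
\begin{itemize}
\item Under $Q$, each $O_\beta$ is Bernoulli with mean $\nu(J'_\beta)$, given the earlier outcomes.
\item The true law $P_\sigma$ uses the same rule, except that $O_\beta=1$ on planted batches.
\item The law $\widetilde P_\sigma$ uses the rule of $Q$, except that $O_\beta=1$ on $\sigma$-active batches.
\end{itemize}

\paragraph{Step 4: The second moment.}
Fix a batch $(I,v)$, and restrict these laws to the batches before it. The density of $\widetilde P_\sigma$ with respect to $Q$ is
\[
\Lambda_\sigma=\prod_{\beta\ \sigma\text{-active}}\frac{O_\beta}{\nu(J'_\beta)}.
\]
Let $Z$ be the average of $\Lambda_\sigma$ over all $\sigma$ with $\sigma_I=v$.

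Take two such vectors $\sigma,\sigma'$, and suppose that they agree in exactly $\ell$ coordinates outside $I$. Since $O_\beta^2=O_\beta$,
\[
\Lambda_\sigma\Lambda_{\sigma'}=\prod_{\beta\text{ active for }\sigma\text{ or }\sigma'}\frac{O_\beta}{\nu(J'_\beta)}\ \cdot\prod_{\beta\text{ active for both}}\frac1{\nu(J'_\beta)}.
\]
The first product has $Q$-mean $1$, by successive conditioning.

Let $s$ be the number of factors in the second product. Each of them belongs to a different pair of agreeing coordinates, and none belongs to $I$. So
\[
s\le\binom{\ell+2}2-1\le\min\{k\ell,2\ell^2\}.
\]
Their depths sum to at most $S/2\le k^2/4$. Moreover, $1/\nu(J'_\beta)\le q^{-1}\max\{1,j'_\beta\}^2\le q^{-1}\exp(2\sqrt{j'_\beta})$. By the Cauchy--Schwarz inequality, the second product is at most
\[
q^{-s}\exp\big(2\sqrt{sk^2/4}\big)\le(e^2/q)^{k\ell}\le(6000r)^{k\ell}.
\]
For independent uniform $\sigma,\sigma'$ with $\sigma_I=\sigma'_I=v$, the number $\ell$ is binomial with parameters $k-2$ and $1/a$. Hence
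\[
\Ex_QZ^2\le\Big(1+\frac{(6000r)^k}a\Big)^k\le(1+7^{-k})^k\le1+2k7^{-k}\le1+\frac1{9k^4},
\]
where the last step uses $k\ge7$. The law with density $Z$ is therefore within total variation distance
\[
\tfrac12(\Ex_QZ^2-1)^{1/2}\le\frac1{6k^2}\le\frac1{12S}
\]
of $Q$.

\paragraph{Step 5: Proof of (\ref{eq:goal}).}
Let $\widetilde\Ex$ denote expectation when $\sigma$ is uniform and the outcomes follow $\widetilde P_\sigma$. The depth $j'_{(I,v)}$ depends only on the outcomes before $(I,v)$. Conditioning on $\sigma_I=v$ and applying Step~4 gives
\[
\widetilde\Ex\sum_I\min\{j'_{(I,\sigma_I)},S\}\le\sum_I\frac1n\sum_v\Big(\Ex_Qj'_{(I,v)}+\frac1{12}\Big)\le\frac S4+\frac S{12}=\frac S3.
\]
By Markov's inequality, the event $\mathcal E=\{\sum_Ij'_{(I,\sigma_I)}\le S/2\}$ has probability at least $1/3$ under this law. On $\mathcal E$, every planted batch is active. So $P_\sigma$ and $\widetilde P_\sigma$ give equal mass to each outcome sequence in $\mathcal E$, and $\mathcal E$ also has true probability at least $1/3$.

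Run the learner and the truncated strategy with the same $\sigma$ and $(m_\beta)$, and suppose that $\mathcal E$ occurs. If truncation never takes place, then $j=j'$. At least $S/2$ planted batches then have depth less than $1$, so $X\ge Sn/2$.

Otherwise, the learner's depths up to and including the batch of truncation sum to more than $Sn/4$. Planted batches account for at most $S/2+n$ of this sum. Since $S\ge21$ and $n\ge8$, we get $X\ge Sn/4-S/2-n\ge Sn/8$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:lower}.}
Theorem~\ref{thm:upper} gives the upper bound. For the lower bound, we use $\tau$, $h$ and $\rho$ from Appendix~\ref{app:rate}.

Suppose first that $\rho\le700$. Then $h\le700\ln(e+\tau/K)\le700(1+\tau/K)$. By (\ref{eq:psi}), $\Psi=O(KD+\sqrt{KDT})$, and Proposition~\ref{prop:separable} suffices.

Now let $\rho>700$. By (\ref{eq:rho}), $\tau<K^2$ and $\rho\le4\ln K$. The hypothesis of the theorem then gives $D\ge\ln K$. Set
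\[
k=\lfloor\rho/100\rfloor,\qquad r=\Big\lceil\sqrt{\tau/(Kk)}\Big\rceil,\qquad a=\Big\lfloor4\sqrt{\tau/(kr)}\Big\rfloor.
\]
Then $k\ge\max\{7,\rho/200\}$ and $8k\le D$.

We check the remaining conditions of Proposition~\ref{prop:planted}. From $\tau/(Kk)\le200\chi\ln\chi$ we get $r\le15\chi$, and so $\ln(42000r)\le15\ln\chi$. Hence
\[
kr\le(42000r)^k\le e^{0.15h}.
\]
Since $4\tau\ge e^h$, we have $2\sqrt{\tau/(kr)}\ge e^{0.4h}\ge1$. It follows that
\[
a\ge2\sqrt{\tau/(kr)}\ge(42000r)^k.
\]
If $r\ge2$, then $r^2\le4\tau/(Kk)$, and so $Kr\le4\tau/(kr)\le a^2$.

Run $\lfloor D/(8k)\rfloor\ge D/(16k)$ independent phases of Proposition~\ref{prop:planted} in orthogonal subspaces. They take at most $\frac D{8k}\cdot\frac{k^2}2\cdot a^2r\le T$ rounds, and the remaining rounds show $(\mathbf0,K)$. The sum of their weight vectors, with all thresholds equal to $-3$, is a model in $\U_D$. Applying the proposition conditionally on the earlier phases shows that the expected regret is at least
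\[
\frac D{16k}\cdot\frac{SKr}{100}=\Omega(DkKr)=\Omega\big(D\max\{\rho K,\sqrt{\rho K\tau}\}\big).
\]
Some realization of the adversary's random choices attains this bound, and it determines a fixed comparator.

It remains to compare this bound with $\Psi$. If $\tau\ge Kh$, then (\ref{eq:psi}) gives $\Psi^2\le4D^2\rho K\tau$. If $\tau<Kh$, then $\ln\chi\le2$, so $h\le2\rho$ and $\Psi^2\le8D^2\rho^2K^2$. In both cases the regret is $\Omega(\Psi)$.\qed

\end{document}
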